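# A Cubic Law for Hard-Constrained Diffusion with Calibrated Gaussian Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for hard-constrained diffusion often score a state with a Gaussian forecast of the final constraint value. Simulation can check such a forecast to additive error $\delta$, but a constraint of probability $p\ll\delta$ is decided in its far tail. Existing guarantees either need $\delta\ll p$ or assume relative accuracy. We show that additive accuracy already controls the tail.

We work in continuous time with an interval constraint on one black-box scalar. We assume that the forecast is continuous and stays within Kolmogorov distance $\delta$ of the true conditional law along the whole trajectory. If the constraint has forecast probability $e^{-L}$ and $\delta L^2$ is below an absolute constant, that probability is correct up to a factor $e^{O(1+\delta L^3)}$. A gradient-free sampler then returns an exact constrained sample using $L^2e^{O(1+\delta L^3)}$ simulated trajectories on average.

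The exponent is optimal. When calibration may fail on a negligible event, the minimax cost over all algorithms is $e^{\Theta(\min\{\delta L^3,L\})}$, up to factors polynomial in $L$.

## 1 Introduction

Hard-constrained generation asks for a sample from a pretrained diffusion model, conditioned on a feasible set $C$. If $C$ has probability $p$, rejection sampling needs $1/p$ trajectories. Particle methods try to do better by favoring states with a high probability $h_t$ of ending in $C$ (Wu et al., 2023; Singhal et al., 2025).

When $C$ is defined through a scalar function $V$, a common way to approximate $h_t$ is to treat the final value of $V$ as conditionally Gaussian (Finzi et al., 2023; Subedi et al., 2026). Uncertainty-Aware SMC (UA-SMC; Anonymous, 2026) builds gradient-free potentials from this idea. Its analysis bounds the Kolmogorov error $\delta$ of the Gaussian approximation and obtains a sampling error that contains the term $\delta/p$. Its authors attribute the factor $1/p$ to the inherent difficulty of rare events.

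That explanation is plausible, since a law can be $\delta$-close to a Gaussian and still give a distant interval any mass between $0$ and roughly $\delta$. However, the conditional laws along a diffusion are tied together: each is the average of its successors. We show that this consistency, combined with continuity, forces accuracy far into the tails. The calibration error needed for polylogarithmic cost is of order $1/\log^3(1/p)$, exponentially larger than $p$.

### 1.1 Our Contributions

The results concern continuous Gaussian forecasts that are $\delta$-calibrated along trajectories (Section 2.2) and constraints of forecast probability at least $e^{-L}$. Cost is the number of simulated trajectories.

- **Additive calibration gives relative accuracy.** If $\delta L^2$ is small, the forecast potential $\tilde h_t$ satisfies $h_t=\tilde h_t^{1\pm\varepsilon}$ whenever $e^{-L}\le\tilde h_t\le1/2$, with $\varepsilon=O(\delta^{1/3}+\delta L^2)$. The bound does not depend on the dimension and needs no further assumption on the data or on $V$ (Theorem 1).
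- **Exact sampling.** In the same range, a gradient-free sampler that stores one checkpoint draws exactly from the constrained law at cost $L^2e^{O(1+\delta L^3)}$ (Theorem 2). If calibration sometimes fails, its error is at most the probability of a failure under the target plus that of a failure during the run (Proposition 1).
- **A matching lower bound.** Allowing negligible calibration failures, no algorithm improves the exponent by more than a constant factor (Theorem 3). The optimal cost moves from $e^{o(L)}$ to $e^{(1-o(1))L}$ at $\delta\asymp L^{-2}$. For nonincreasing time-only uncertainty schedules, this transition occurs at $\delta\asymp L^{-1}$.

### 1.2 Additional Related Works

Recent guarantees for guided generation assume ratio-type accuracy of the potentials: bounds on $h/\tilde h$ (Rohatgi et al., 2025), multiplicative Bellman error (Zhu & Lu, 2026), or $\chi^2$ and coverage conditions (Golowich et al., 2026). For Gaussian look-ahead potentials, Subedi et al. (2026) bound the variance by a $\chi^2$-divergence from the ideal path law. Theorem 1 derives ratio-type accuracy from an additive hypothesis.

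Our sampler combines known tools: level splitting (Kahn & Harris, 1951), an outer rejection loop as in Golowich et al. (2026), and the Bernoulli factory of Huber (2016). Analyzing splitting through subsolutions is due to Dean & Dupuis (2009).

Theorem 1 resembles Cramér-type theorems for martingales (Fan et al., 2013; Fan & Shao, 2024). Those assume moment bounds on the increments and concentration of the quadratic variation, and we assume neither. Self-improvement of bounds that hold at all stopping times is familiar from the John–Nirenberg inequality (see Lê, 2022), which gives one-sided exponential tails. Our proof uses heat-kernel expansions as in Bolthausen (1982). It also uses the first four heat polynomials, which Wesołowski (1990) used to characterize Brownian motion.

### 1.3 Organization

Section 2 fixes the setting, Section 3 gives the sampler, and Section 4 states the results. Section 5 gives an example. All proofs are in Appendix A.

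## 2 Background

Throughout, $c$ and $K$ denote small and large absolute constants, and $\bar\Phi=1-\Phi$ is the standard Gaussian tail.

### 2.1 Diffusion Models

We let time increase during generation. The sampler is a continuous strong Markov process $(X_t)_{0\le t\le1}$ in a Brownian filtration $(\mathcal F_t)$. It starts at a fixed state, which represents infinite noise, and outputs $X_1$. The exact reverse diffusion is, after rescaling, $X_t=tX_1+\text{(Brownian bridge)}$. A learned drift is also allowed, since the target is always defined from the sampler's own law.

For a measurable function $V$ and an interval $I$ of positive length, set
$$Y=V(X_1),\qquad C=\{x:V(x)\in I\},\qquad h_t=\Pr(Y\in I\mid\mathcal F_t),\qquad p=h_0 .$$
This covers both thresholds and bands. The *target* is the law of $X_1$ given $Y\in I$.

### 2.2 Calibrated Forecasts

A *forecast* is a pair $m_t=m(t,X_t)$ and $\tau_t=\tau(t,X_t)>0$, continuous along trajectories for $t<1$. For instance, $m_t$ may be $V$ at Tweedie's estimate, and $\tau_t$ may be a state-dependent standard deviation or a time-only schedule. The potential and the calibration error are
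$$\tilde h_t=\mathcal N(m_t,\tau_t^2)(I),\qquad \mathcal E_t=\sup_v\Big|\Pr(Y\le v\mid\mathcal F_t)-\Phi\Big(\frac{v-m_t}{\tau_t}\Big)\Big| .$$
The forecast is *$\delta$-calibrated* if almost surely $\mathcal E_t\le\delta$ for all $t<1$. Then $|h_t-\tilde h_t|\le2\delta$.

Proposition 3 of Anonymous (2026) bounds this same error $\mathcal E_t$. At any given state, $O(\delta^{-2})$ rollouts estimate it to accuracy $\delta$, however rare $C$ is.

A *query* chooses any state $(t,x)$. It returns a fresh trajectory from that state, the forecasts along it, and the final value of $V$. Taking $t=1$ evaluates $V$ at a chosen point. We measure cost in queries and do not count the integration steps within one.

## 3 The Ladder Sampler: Our Proposed Approach

### 3.1 Constructing the Levels

Suppose $\tilde h_0\le1/4$, since otherwise rejection is already cheap. Put
$$\ell=\lfloor\log_2(1/\tilde h_0)\rfloor,\qquad y_0=\tilde h_0,\qquad y_k=2^{k-\ell}\quad(1\le k\le\ell).$$
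A *trial* resumes the diffusion from a stored checkpoint and costs one query. At stage $k<\ell$, it succeeds and stops if $\tilde h_t$ reaches $y_k$ before time 1. At stage $\ell$, it runs to the end and succeeds if $Y\in I$.

Let $q_k$ be the success probability, which depends on the checkpoint. With exact potentials it would equal $y_{k-1}/y_k$. We will show that calibration keeps it within a factor $e^{\pm\varepsilon}$ of this value.

### 3.2 Algorithm

We remove the remaining bias with the following result of Huber (2016). Given $A>1$, $\gamma\in(0,1)$, and a coin of unknown bias $q$ with $Aq\le1-\gamma$, one can flip a coin of bias exactly $Aq$ using at most $9.5A/\gamma$ flips on average. Set $\bar q_k=(y_{k-1}/y_k)\,e^{\varepsilon+1/(4\ell)}$.

**Algorithm 1 (Ladder sampler).**

1. Set the checkpoint to $(0,X_0)$.
2. For $k=1,\dots,\ell$:
   - (a) Using fresh stage-$k$ trials as flips, draw a coin of bias $q_k/\bar q_k$. If it fails, return to step 1.
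   - (b) Run fresh stage-$k$ trials until one succeeds. Make its endpoint the checkpoint.
3. Output the final checkpoint.

## 4 Theoretical Results

**Theorem 1 (Tail accuracy).** *Let the forecast be $\delta$-calibrated and let $L\ge1$. Assume one of the following:*

- *(i) $\delta L^2\le c$, and set $\varepsilon=K(\delta^{1/3}+\delta L^2)$;*
- *(ii) $\tau_t$ is nonincreasing and $\delta L\le c$, and set $\varepsilon=K(\delta L)^{1/3}$.*

*Then $\varepsilon\le1/2$. At every stopping time $\sigma<1$, almost surely on the event $e^{-L}\le\tilde h_\sigma\le1/2$,*
$$\tilde h_\sigma^{1+\varepsilon}\le h_\sigma\le\tilde h_\sigma^{1-\varepsilon}.$$

In case (i), $\varepsilon L=O(1+\delta L^3)$. An additive error $\delta$ therefore determines probabilities as small as $\exp(-\delta^{-1/3})$ up to a constant factor.

Continuity is essential. A generator that reveals $Y$ in one jump can move mass $\delta$ of a Gaussian into $I$ and remain calibrated until that jump.

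**Theorem 2 (Exact sampling).** *Under the assumptions of Theorem 1, if $e^{-L}\le\tilde h_0\le1/4$, Algorithm 1 outputs an exact sample from the target. Its expected number of queries is at most*
$$\mathsf N=KL^2e^{3\varepsilon L}.$$
*Without step 2(a) it uses $O(L)$ queries on average, and its output has density between $e^{-3\varepsilon L}$ and $e^{3\varepsilon L}$ with respect to the target.*

Calibration is needed only along trajectories of the target and of the run itself.

**Proposition 1 (Calibration failures).** *Assume only $\mathcal E_0\le\delta$, and let $\zeta=\inf\{t:\mathcal E_t>\delta\}\wedge1$. Suppose the other assumptions of Theorem 2 hold with $2\delta$ in place of $\delta$, and use the corresponding $\varepsilon$ and $\mathsf N$. Then the total variation error of Algorithm 1 is at most*
$$\Pr(\zeta<1\mid Y\in I)+\Pr(\text{some trial reaches a time }\zeta<1).$$
*The second term is at most $\mathsf N\Pr(\zeta<1)/\tilde h_0$. Aborting after $M\mathsf N$ queries adds at most $1/M$ to the error.*

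To state optimality, consider all instances, in all dimensions, with
$$\min\{p,\tilde h_0\}\ge e^{-L},\qquad \Pr\big(\sup_t\mathcal E_t>\delta\big)\le e^{-3L}.$$
Let $\mathcal Q(\delta,L)$ be the smallest query budget with which a randomized algorithm achieves total variation error at most $1/4$ on all of them. The algorithm knows $I$ and the diffusion, including its score. Define $\mathcal Q^{\downarrow}(\delta,L)$ in the same way for instances in which $\tau_t$ is a deterministic nonincreasing schedule.

**Theorem 3 (The cubic law).** *For $L\ge K$ and $0<\delta\le1$,*
$$\frac cL\,e^{c\min\{\delta L^3,\,L\}}\le\mathcal Q(\delta,L)\le KL^2e^{K\min\{\delta L^3,\,L\}}.$$
*Moreover, as $L\to\infty$,*
$$\frac{\log\mathcal Q}{L}\to\begin{cases}0&\text{if }\delta L^2\to0,\\1&\text{if }\delta L^2\to\infty,\end{cases}\qquad\frac{\log\mathcal Q^\downarrow}{L}\to\begin{cases}0&\text{if }\delta L\to0,\\1&\text{if }\delta L\to\infty.\end{cases}$$
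*The lower bounds hold for exact diffusions of ill-conditioned Gaussian data in dimension $O(L)$, with threshold constraints and $m_t=V(\mathbb E[X_1\mid X_t])$.*

Thus $\mathcal Q$ is polynomial in $L$ exactly when $\delta=O(L^{-3}\log L)$. When $\delta\gg L^{-2}$, rejection sampling is optimal in the worst case up to a factor $e^{o(L)}$.

The exponent has a simple interpretation. A symmetric fluctuation of size $\sqrt\delta$ in $\log\tau$ changes the conditional CDF by only $O(\delta)$, but it multiplies a tail of size $e^{-L}$ by $e^{\Theta(\delta L^2)}$. A typical trajectory can meet only $O(1)$ such fluctuations. A trajectory headed for the tail can meet $\Theta(L)$ of them.

## 5 An Analytical Example

Calibration does not require the data to be close to Gaussian. Let each of $d$ independent coordinates be a standard Gaussian plus an independent variable in $[-R,R]$, with $R$ fixed. Such a law can have $2^d$ modes. Let $V(x)=\sum_if_i(x_i)$ with $1\le f_i'\le2$.

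At signal-to-noise ratio $r$, the posterior coordinates are independent. Each has the form
$$\text{constant}+\frac{U_i}{1+r}+\frac{\xi_i}{\sqrt{1+r}},$$
where $|U_i|\le R$ and $\xi_i$ is an independent standard Gaussian. Each summand of $V$ therefore has variance at least $(1+r)^{-1}$ and third absolute central moment $O_R((1+r)^{-3/2})$.

By the Berry–Esseen theorem, the conditional mean and standard deviation form an $O_R(d^{-1/2})$-calibrated forecast. Given this forecast and large $d$, Algorithm 1 exactly samples any threshold or band with $\tilde h_0\ge\exp(-d^{1/6})$ using $O_R(d^{1/3})$ trajectories.

## 6 Concluding Remarks

We determined how accurate a Gaussian uncertainty estimate must be to make a rare hard constraint tractable. The analysis covers one scalar constraint value and continuously monitored trajectories. It applies to Algorithm 1 and gives no guarantee for UA-SMC's sigmoid potentials on a fixed time grid. Time discretization, vector-valued constraints, and the exact polynomial threshold for $\mathcal Q^\downarrow$ remain open.

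## A Proofs of Theoretical Results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. In A.1–A.4 the forecast is $\delta$-calibrated with $\delta$ small. By optional stopping, calibration also holds at stopping times. Write $z_t=\operatorname{dist}(m_t,I)/\tau_t$.

Martingale convergence gives two facts.

- **(F1)** $\tau_t\to0$ as $t\to1$. Indeed, every rational interval with $Y$ in its interior eventually has forecast mass at least $1/2$.
- **(F2)** On $\{Y\in I\}$ we have $h_t\to1$, so eventually $\tilde h_t>1/2$.

The plan is to show that small perturbations of $\tilde h$ behave as sub- and supermartingales when observed at suitable stopping times.

### A.1 Windows

Fix a stopping time $\sigma<1$, and let $\mathbb E$ and $\Pr$ be conditional on $\mathcal F_\sigma$. Define
$$\Theta_t=(a_t,s_t)=\Big(\frac{m_t-m_\sigma}{\tau_\sigma},\ \frac{\tau_t^2}{\tau_\sigma^2}-1\Big),\qquad\|(a,s)\|=\max\{|a|,|s|^{1/2}\}.$$
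The *window* of radius $\eta$ is the rectangle $\|\Theta\|\le\eta$. We always take $\eta^6\le\delta$. Let $\rho$ be the first time after $\sigma$ at which $\|\Theta_t\|=\eta$. By (F1), $\rho<1$.

The heat polynomials are defined by $e^{xa+x^2s/2}=\sum_jH_j(a,s)x^j$, so
$$H_1=a,\quad H_2=\frac{a^2+s}2,\quad H_3=\frac{a^3+3as}6,\quad H_4=\frac{a^4+6a^2s+3s^2}{24}.$$
They satisfy
$$H_j(\Theta+\Delta)=\sum_{i=0}^jH_i(\Theta)H_{j-i}(\Delta).\tag{1}$$
Since $24H_4=2s^2-8a^4+(3a^2+s)^2$, every $\Delta=(a,s)$ with $\|\Delta\|\le r$ satisfies
$$r^4\mathbf 1\{\|\Delta\|=r\}\le r^2a^2+s^2\le5r^2a^2+12H_4(\Delta).\tag{2}$$

**Lemma 1.** *For stopping times $\sigma\le\sigma_1\le\sigma_2\le\rho$ and $1\le j\le4$,*
$$\big|\mathbb E[H_j(\Theta_{\sigma_2}-\Theta_{\sigma_1})\mid\mathcal F_{\sigma_1}]\big|\lesssim\delta .$$

*Proof.* Let $\Delta$ be the increment normalized by $\tau_{\sigma_1}$ in place of $\tau_\sigma$. By homogeneity this changes $H_j$ by an $\mathcal F_{\sigma_1}$-measurable factor of order one. Also $\|\Delta\|\le3\eta$.

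Put $f_v(a,s)=\Phi((v-a)/\sqrt{1+s})$. Calibration at both times and the tower property give
$$\big|\mathbb E[f_v(\Delta)\mid\mathcal F_{\sigma_1}]-\Phi(v)\big|\le2\delta.$$
Since $\partial_sf_v=\frac12\partial_a^2f_v$, Taylor's formula gives
$$f_v(\Delta)=\Phi(v)+\sum_{j=1}^5(-1)^j\Phi^{(j)}(v)H_j(\Delta)+O(\eta^6).$$
The functions $\Phi^{(j)}/\Phi'$ for $1\le j\le5$ are polynomials of degrees $0,\dots,4$. Taking $v=-2,\dots,2$ thus gives a fixed invertible linear system for the five conditional means, with right side $O(\delta)$. ∎

Let $\sigma'\in[\sigma,\rho]$ be a stopping time and put $\omega=\Pr(\sigma'=\rho)$. Lemma 1 gives $-\mathbb Es_{\sigma'}=\mathbb Ea_{\sigma'}^2+O(\delta)$. Together with (2) at $r=\eta$, this yields
$$-\mathbb Es_{\sigma'}\ge\eta^2\omega/5-O(\delta/\eta^2).\tag{3}$$
If $\tau$ is nonincreasing, then $a_{\sigma'}^2-s_{\sigma'}\ge\eta^2\mathbf 1\{\sigma'=\rho\}$, so
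$$-\mathbb Es_{\sigma'}\ge\eta^2\omega/2-O(\delta).\tag{4}$$

### A.2 Test Functions

Let $\mu$ and $1-\nu$ be the mean and variance of a standard Gaussian $\xi$ conditioned on $m+\tau\xi\in I$. Conditioning a Gaussian on a proper interval strictly reduces its variance, so $0<\nu\le1$. For small $\alpha>0$, define
$$\Psi=\log\tilde h-\tfrac14e^{-\mu^2/2},\qquad U^\pm=\tilde h\,e^{\pm\alpha\Psi}=\tilde h^{1\pm\alpha}e^{O(\alpha)}.$$
On a window we regard these as functions of $(a,s)$. Let $\mathcal L=\frac12\partial_a^2-\partial_s$, so that $\mathcal L\tilde h=0$.

**Lemma 2.** *Let $\lambda=1+z_\sigma$, and suppose $\tilde h_\sigma\le1/2$ and $\lambda\eta\le2$. Put $U=U^\pm$ and $\Lambda=\mathcal LU$. Throughout the window, for $i+2j\le5$,*
$$U\asymp U_\sigma,\qquad|\partial_a^i\partial_s^jU|\lesssim\lambda^{i+2j}U_\sigma,\qquad\pm\Lambda\asymp\alpha\lambda^2U_\sigma,\qquad|\partial_a\Lambda|\lesssim\alpha\lambda^3U_\sigma .$$

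*Proof.* On the window, $1+z\asymp\lambda$, $|\mu|\ge z$ and $\tilde h\le3/4$. The conditional density of $|\xi|$ on $[z,\infty)$ is the Gaussian density times a nonincreasing function. Its moments of any fixed order $k$ are therefore $O(\lambda^k)$.

Differentiating the Gaussian density now gives $|\partial_a^i\partial_s^j\tilde h|\lesssim\lambda^{i+2j}\tilde h$ for any fixed $i,j$. Since $\mu=\sqrt{1+s}\,\partial_a\log\tilde h$, the corresponding derivative of $\mu$ is $O(\lambda^{1+i+2j})$. The $k$-th derivative of $e^{-\mu^2/2}$ in $\mu$ is $O((1+|\mu|)^{-k})=O(\lambda^{-k})$. By the chain rule, $|\partial_a^i\partial_s^j\Psi|\lesssim\lambda^{i+2j}$ when $i+j\ge1$. This proves the first two claims.

Next let
$$\mathcal Af=\mathcal L(\tilde hf)/\tilde h=\mathcal Lf+(\partial_a\log\tilde h)\,\partial_af.$$
Direct calculation gives
$$\mathcal A\log\tilde h=\frac{\mu^2}{2(1+s)},\qquad\mathcal A\mu=-\frac{\mu}{2(1+s)},\qquad\partial_a\mu=-\frac{\nu}{\sqrt{1+s}}.$$
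Hence
$$2(1+s)\mathcal A\Psi=\mu^2+\tfrac14e^{-\mu^2/2}\big(\nu^2(1-\mu^2)-\mu^2\big)\ge\tfrac12\mu^2+\tfrac14\nu^2e^{-\mu^2/2}\gtrsim\lambda^2 .$$
For $z\ge1$, the last step follows from $|\mu|\ge z$. For $z\le1$, it follows from $\nu\gtrsim1$. This bound holds because the standardized intervals with $z\le1$ and mass at most $3/4$ form a compact family, once half-lines and single points (where $\nu=1$) are included.

The last two claims now follow from $\Lambda=U\big(\pm\alpha\mathcal A\Psi+\frac12\alpha^2(\partial_a\Psi)^2\big)$. ∎

### A.3 The Window Inequality

Let $Z$ be large. We use two choices of parameters, corresponding to cases (i) and (ii) of Theorem 1.

- **(G)** $Z\ge\delta^{-1/6}$ and $\delta Z^4$ is small. Take $\eta=1/Z$.
- **(M)** $\tau$ is nonincreasing and $\delta Z^2$ is small. Take $\eta=(\delta/Z)^{1/3}$.

In both cases $\eta\le1/Z$, $\eta^6\le\delta$, and $\delta/\eta^2$ is small. By (3) or (4),
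$$-\mathbb Es_\rho\ge\eta^2/6.\tag{5}$$

**Lemma 3.** *There is $\alpha\asymp\delta Z^4$ in case (G), and $\alpha\asymp(\delta Z^2)^{1/3}$ in case (M), with the following property. If $z_\sigma\le Z$ and $\tilde h_\sigma\le1/2$, every stopping time $\sigma'\in[\sigma,\rho]$ satisfies*
$$\pm(\mathbb EU^\pm_{\sigma'}-U^\pm_\sigma)\ge c\alpha\eta^2U^\pm_\sigma\Pr(\sigma'=\rho)-K\alpha\,\mathbb E[U^\pm_{\sigma'};\sigma'<\rho].\tag{6}$$

*Proof in case (G).* Set $J=K_0\sqrt\delta/\eta$ for a large constant $K_0$ chosen in Step 2. When $\delta Z^4$ is small,
$$\eta^2\le J\le\eta,\qquad K_0^3\delta\le J^3,\qquad\delta\le J^2\eta^2 .$$
Let $\sigma_0=\sigma$. Let $\sigma_{k+1}$ be the first time after $\sigma_k$ at which $\|\Theta_t-\Theta_{\sigma_k}\|=J$, capped at $\sigma'$. Let $n$ be the first index with $\sigma_n=\sigma'$, which is finite by continuity. Write $\Theta_k=\Theta_{\sigma_k}$ and $\Delta_k=\Theta_{k+1}-\Theta_k=(\Delta a_k,\Delta s_k)$. Sums run over $k<n$.

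In Steps 1 and 2, first cap $n$ at a deterministic value. The bounds do not depend on the cap. They therefore show that $\mathbb En<\infty$, after which the same arguments apply without it.

*Step 1: third-order errors telescope.* Suppose $|f|\le A$ on the window and $|f(\Theta_{k+1})-f(\Theta_k)|\le A'$. We claim
$$\Big|\mathbb E\sum f(\Theta_k)H_3(\Delta_k)\Big|\lesssim\delta\big(A+(A'+A\eta)\mathbb En\big).\tag{7}$$
Put $R_k=\mathbb E[H_3(\Theta_n)-H_3(\Theta_k)\mid\mathcal F_{\sigma_k}]$. Then $R_n=0$. By (1) and Lemma 1, $|R_k|\lesssim\delta$ and
$$\mathbb E[R_k-R_{k+1}\mid\mathcal F_{\sigma_k}]=\mathbb E[H_3(\Delta_k)\mid\mathcal F_{\sigma_k}]+O(\delta\eta).$$
Summation by parts bounds $|\sum f(\Theta_k)(R_k-R_{k+1})|$ by $O(\delta A+\delta A'n)$. This proves (7).

*Step 2: the number of steps.* Expand $H_4(\Theta_n)=\sum\big(H_4(\Theta_{k+1})-H_4(\Theta_k)\big)$ using (1). Apply (7) with $f=H_1$, and apply Lemma 1 to $H_4(\Theta_n)$ and the other cross terms. This gives
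$$\mathbb E\sum H_4(\Delta_k)\lesssim\delta+\delta J\,\mathbb En .$$
Lemma 1 with $j=2$ also gives
$$\mathbb E\sum(\Delta a_k)^2=-\mathbb Es_{\sigma'}+O(\delta\,\mathbb En).\tag{8}$$
Every step but the last has norm $J$. Summing (2) with $r=J$ therefore yields
$$J^4(\mathbb En-1)\le5J^2\eta^2+K\delta+K\delta J\,\mathbb En,$$
where $K$ does not depend on $K_0$. Choose $K_0^3\ge2K$ to absorb the last term. Then
$$\mathbb En\lesssim\eta^2/J^2,\qquad\delta\,\mathbb En\lesssim\eta^4\le J^2 .\tag{9}$$

*Step 3: expansion of $U$.* Apply Taylor's formula at $\Theta_k$. Substitute $U_s=\frac12U_{aa}-\Lambda$ and $-\Delta s_k=(\Delta a_k)^2-2H_2(\Delta_k)$ to obtain
$$\begin{aligned}U(\Theta_{k+1})-U(\Theta_k)={}&\Lambda\,(\Delta a_k)^2+U_aH_1(\Delta_k)+(U_{aa}-2\Lambda)H_2(\Delta_k)\\&+U_{aaa}H_3(\Delta_k)-\Lambda_a\,\Delta a_k\Delta s_k+O(\lambda^4J^4U_\sigma).\end{aligned}$$
Sum over $k$ and take expectations. After division by $U_\sigma$, the terms following the first are bounded, up to constants, as follows.

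- The $H_1$ and $H_2$ terms give $\lambda^2\delta\,\mathbb En$, by Lemma 1.
- The $H_3$ term gives $\delta\lambda^3+\delta(\lambda^4J+\lambda^3\eta)\mathbb En$, by (7).
- The $\Lambda_a$ term gives $\alpha\lambda^3J^3\,\mathbb En$.
- The remainder gives $\lambda^4J^4\,\mathbb En$.

Suppose $\alpha\le J/\eta$. By (9), $\lambda\eta\le2$ and $\delta\le J^3$, each of these is $O(\lambda^2J^2)$.

For the first term, (3), (8) and (9) give $\mathbb E\sum(\Delta a_k)^2\ge\eta^2\omega/5-O(J^2)$. By Lemma 2,
$$\pm(\mathbb EU_{\sigma'}-U_\sigma)\ge\lambda^2U_\sigma\,(c_1\alpha\eta^2\omega-K_1J^2),\tag{10}$$
with absolute constants $c_1,K_1$.

Choose $\alpha=2K_1J^2/(c_1\eta^2)\asymp\delta Z^4$. This is at most $J/\eta$ when $\delta Z^4$ is small. The right side of (10) becomes
$$\tfrac12c_1\alpha\lambda^2\eta^2U_\sigma\big(\omega-(1-\omega)\big).$$
Now (6) follows from $1\le\lambda\le2/\eta$ and $U_{\sigma'}\asymp U_\sigma$.

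*Proof in case (M).* One expansion at the center of the window suffices:
$$U_{\sigma'}-U_\sigma=U_aH_1(\Theta_{\sigma'})+U_{aa}H_2(\Theta_{\sigma'})-\Lambda s_{\sigma'}+O(\lambda^3\eta^3U_\sigma).$$
Here $\lambda\eta^3\le2\delta$. Lemma 1 and (4) thus give (10) with $\delta$ in place of $J^2$. Take $\alpha=2K_1\delta/(c_1\eta^2)$ and conclude as before. ∎

### A.4 Level Crossings and Proof of Theorem 1

Lemma 3 applies only while $z\le Z$. We next show that trajectories leaving this range rarely return.

**Lemma 4.** *In cases (G) and (M), if $z_\sigma=Z$, the probability that $z$ later falls to $Z/4$ is at most $e^{-cZ^2}$.*

*Proof.* Run consecutive complete windows. By continuity they cover $[\sigma,1)$.

A window starting at $z\ge Z/2$ stays above $Z/4$. It ends at $z'=(z\mp a_\rho)/\sqrt{1+s_\rho}$, with the sign fixed at the start. Thus
$$\log(z'/z)=\mp a_\rho/z-s_\rho/2+O(\eta^2/Z^2).$$
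This variable is $O(\eta/Z)$ in absolute value. By Lemma 1 and (5), its mean is at least $\eta^2/20$. For a small absolute $c_2$,
$$\mathbb E(z'/z)^{-c_2Z^2}\le1-c_2Z^2\eta^2/20+O(c_2^2Z^2\eta^2)\le1 .$$
So $z^{-c_2Z^2}$, observed at window ends, is a supermartingale until $z<Z/2$. The maximal inequality bounds the probability of that event by $2^{-c_2Z^2}$. ∎

**Lemma 5.** *Assume (i) or (ii) of Theorem 1, and put $\varepsilon_0=\delta^{1/3}+\delta L^2$ or $\varepsilon_0=(\delta L)^{1/3}$, respectively. Let $x=\tilde h_\sigma$ and $e^{-L}\le x\le y\le1/2$. The probability $q$ that $\tilde h$ reaches $y$ during $[\sigma,1)$ satisfies*
$$|\log(qy/x)|\lesssim\varepsilon_0\big(1+\log(y/x)\big).$$

*Proof.* Let $K_2$ be a large constant. Under (i), use (G) with $Z=\max\{\delta^{-1/6},K_2\sqrt L\}$. Under (ii), we may assume $L\ge\log(1/\delta)$, since otherwise the argument for (i) already gives the claim. We then use (M) with $Z=K_2\sqrt L$. The smallness conditions hold if the constant $c$ in Theorem 1 is small enough.

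In both cases $\alpha\asymp\varepsilon_0$, and
$$\bar\Phi(Z)+e^{-cZ^2}\lesssim\alpha e^{-2L}\le\alpha x^2.\tag{11}$$
In (G) this uses $e^{-cZ^2/2}\lesssim Z^{-2}\le\delta Z^4$. In (M) it uses $e^{-L}\le\delta$. Also, $\tilde h\ge e^{-L}$ implies $z\le\sqrt{2L}\le Z/4$.

Let $\sigma^*$ be the first time from $\sigma$ at which $\tilde h=y$ or $z=Z$, with $\sigma^*=1$ if there is none. Sum (6) over consecutive windows stopped at $\sigma^*$. At most one window is incomplete, and it ends at $\sigma^*$. Since $U^\pm\le2$, the sum of the starting values of $U^\pm$ over complete windows has finite expectation.

On $\{\sigma^*=1\}$ there would be infinitely many complete windows. Along such a path $z\le Z$ and $\tau$ is bounded, so $U^\pm$ would be bounded away from zero. Hence $\sigma^*<1$ almost surely. Bounded convergence now gives
$$(1-K\alpha)\,\mathbb EU^-_{\sigma^*}\le U^-_\sigma,\qquad(1+K\alpha)\,\mathbb EU^+_{\sigma^*}\ge U^+_\sigma .$$
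With $q'=\Pr(\tilde h_{\sigma^*}=y)$, these imply
$$q'y^{1-\alpha}\le e^{O(\alpha)}x^{1-\alpha},\qquad x^{1+\alpha}\le e^{O(\alpha)}\big(q'y^{1+\alpha}+\bar\Phi(Z)\big).$$
Lemma 4 gives $q'\le q\le q'+e^{-cZ^2}$. The claim follows from (11). ∎

*Proof of Theorem 1.* Take $y=1/2$ in Lemma 5. By (F2), every feasible trajectory reaches this level. When it is reached, $|h-1/2|\le2\delta$. So $h_\sigma=q\,(1/2+O(\delta))$, and
$$|\log(h_\sigma/x)|\lesssim\varepsilon_0\log(1/x).$$
Choose $K$ large, and then $c$ small enough that $\varepsilon=K\varepsilon_0\le1/2$. ∎

### A.5 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Each ratio $y_{k-1}/y_k$ lies in $[1/4,1/2]$. Use Lemma 5 for $k<\ell$ and calibration for $k=\ell$. If the constant in $\varepsilon$ is large enough, then from almost every checkpoint
$$e^{-\varepsilon}\le q_ky_k/y_{k-1}\le e^{\varepsilon}.$$
Thus $1/4\le\bar q_k<1$ and $q_k/\bar q_k\le1-1/(5\ell)$. Step 2(a) costs $O(\ell)$ queries on average, and step 2(b) costs $O(1)$.

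Step 2(b) draws a trajectory segment from its original law, restricted to success and divided by $q_k$. Step 2(a) multiplies this by $q_k/\bar q_k$. By (F2) and continuity, every feasible trajectory passes all the levels. The strong Markov property therefore shows that one pass through step 2 produces the sub-probability measure
$$\frac{\mathbf 1\{Y\in I\}\,d\Pr}{\prod_k\bar q_k}.$$
This is proportional to the target, so the output is exact. Its mass is at least $e^{-2\varepsilon\ell-1/4}$. Since $\ell\le3L/2$, Wald's identity gives the cost bound.

Without step 2(a), the path has density $p/\prod_kq_k$ with respect to the conditioned path law. Both $p$ and $\prod_kq_k$ lie within a factor $e^{\pm\varepsilon\ell}$ of $\tilde h_0$. ∎

*Proof of Proposition 1.* By continuity, $\mathcal E_\zeta\le\delta$ on $\{\zeta<1\}$. Define a modified process that agrees with the original up to $\zeta$. After $\zeta$, set
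$$\tau_t^2=\tau_\zeta^2\,\frac{1-t}{1-\zeta},$$
let $m_t$ continue as an independent Brownian motion with variance rate $\tau_\zeta^2/(1-\zeta)$, and set $Y=m_1$.

The modified forecast is exact from $\zeta$ onward. Before $\zeta$, the tower property shows that the conditional CDF has changed by at most $\delta$. The modified process is therefore $2\delta$-calibrated, and monotonicity of $\tau$ is preserved. Theorem 2 applies to it.

Couple the two runs until some trial reaches a time $\zeta<1$, and let $A$ be the event that none does. On $A$ the outputs agree and the accepted path has $\zeta=1$. Exactness of the modified run gives
$$\Pr(\text{output}\in\cdot\,,\ A)\le\Pr(X_1\in\cdot\mid Y\in I,\ \zeta=1).$$
The output is thus within $\Pr(A^c)$ of the law on the right. That law is within $\Pr(\zeta<1\mid Y\in I)$ of the target.

In one modified pass, the history entering stage $k$ has density at most $1/\prod_{j<k}\bar q_j\le1/\tilde h_0$ with respect to its unconditioned law. By Wald's identity, the expected number of stage-$k$ trials that reach $\zeta<1$ is $O(\ell)\Pr(\zeta<1)/\tilde h_0$. Summing over stages and passes bounds $\Pr(A^c)$. Markov's inequality for the modified run gives the final claim. ∎

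### A.6 Proof of Theorem 3

**Upper bounds.** Rejection sampling always succeeds with $O(e^L)$ queries. Now suppose (i) or (ii) holds for $2\delta$. If $\tilde h_0>1/4$, rejection needs $O(1)$ queries. Otherwise apply Proposition 1 with $M=20$. Since $\mathsf N\le KL^2e^{3L/2}$, the error is at most
$$\tfrac1{20}+e^{-2L}(1+\mathsf N)\le\tfrac14 .$$
In case (i), $\varepsilon L\lesssim1+\delta L^3$. Also, $\varepsilon\to0$ when $\delta L^2\to0$ in case (i) and when $\delta L\to0$ in case (ii). This proves all the upper bounds.

For the lower bounds, we build a calibrated constraint with a heavy tail and hide it in one of many orthants.

**Step 1: a diffusion that reveals coordinates in order.** Let $X_1=(\kappa w_1,\dots,\kappa^dw_d)$, where $w$ is standard Gaussian and $\kappa>0$ will be chosen last. Use the exact diffusion, whose signal-to-noise ratio is $r=t/(1-t)$.

Given $X_t$, the $w_j$ are independent $\mathcal N(\hat w_j,v_j)$ with $v_j=(1+r\kappa^{2j})^{-1}$. From any starting state, the $\hat w_j$ move as independent Brownian motions with clocks $1-v_j$.

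Put $r_0=0$, $r_d=\infty$ and $r_i=\kappa^{-2i-1}$ otherwise. *Phase $i$* is the period $r_{i-1}\le r\le r_i$. During it, $v_j\le\kappa$ for $j<i$ and $1-v_j\le\kappa$ for $j>i$.

Call a pair $(\hat w,v)$ *sequential* if, for some $i<d$, it has $v_j=0$ for $j<i$ and $(\hat w_j,v_j)=(0,1)$ for $j>i$. Write $w=(w',w_d)$. Our instances have the form
$$V=F(w')+B(w')w_d,\qquad m=V(\hat w),\qquad\tau^2=\sum_{j<d}c_jv_j+B(\hat w')^2v_d,$$
where $F$ and $B>0$ are locally Lipschitz and the $c_j\ge0$ are constants.

*Claim.* If the calibration error is at most $\delta/2$ at every sequential pair, then $\Pr(\sup_t\mathcal E_t>\delta)\to0$ as $\kappa\to0$.

To prove this, restrict to $\sup_t|\hat w|\le R$. This event has probability arbitrarily close to one for large $R$, uniformly in $\kappa$.

During phases $i<d$, the largest distance from $(\hat w,v)$ to the sequential pairs tends to zero in probability. The error is uniformly continuous on $\{|\hat w|\le R,\ v_d\ge1/2\}$, because weak convergence to a continuous CDF is uniform. This handles those phases.

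In phase $d$, we have $v_j\le2\kappa v_d$ for $j<d$. Local Lipschitz continuity gives, uniformly over $|\hat w|\le R$,
$$\frac{V(w)-V(\hat w)}{\sqrt{v_d}}=B(\hat w')\frac{w_d-\hat w_d}{\sqrt{v_d}}+o_P(1),\qquad\frac{\tau^2}{v_d}=B(\hat w')^2+o(1).$$
The error in this phase therefore tends to zero uniformly, which proves the claim.

**Step 2: hiding an orthant.** Let the first $k$ coordinates of $w$ be $y=(y_1,\dots,y_k)$. For a hidden $u\in\{\pm1\}^k$, put $\chi_u(y)=\prod_j\psi(u_jy_j)$. Here $\psi$ is $0$ below $\gamma$, is $1$ above $2\gamma$, and is linear in between, for a small $\gamma>0$.

The function $V$ will depend on $y$ and $u$ only through $\chi_u(y)$. The forecast will depend on them only through $\chi_u(\hat y)$. Let $p_0$ and $p_1$ be the feasibility probabilities when $\chi_u$ is replaced by $0$ and by $1$.

Put $n=\lfloor L-\log L\rfloor$. Our instances have $\tilde h_0=p_0=\bar\Phi(\sqrt{2n})\ge2e^{-L}$ for large $L$, and they have $d=O(L)$. We claim that they require
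$$Q\gtrsim\frac{p_1}{Lp_0}\tag{12}$$
queries. At least one query is always needed, so we may assume $p_1\ge8p_0$. Take $k=\lfloor\log_2(p_1/p_0)\rfloor$.

The feasible mass outside the orthant $u$ is $(1-2^{-k})p_0\ge e^{-L}$. The feasible mass inside is at least $\bar\Phi(2\gamma)^kp_1$. For small $\gamma$, the target therefore gives this orthant mass at least $1/2$. A successful algorithm must output a point in it with probability at least $1/4$.

Say that a query *touches* $u$ if $\chi_u(\hat y)>0$ somewhere on its trajectory. With probability tending to one as $\kappa\to0$, uniformly in the starting state, every coordinate $j\ne i$ oscillates by less than $2\gamma$ during each phase $i$. In that case each phase touches at most two sign patterns. For small $\kappa$, a query thus touches at most $2d+1$ patterns on average.

Run the algorithm with $\chi\equiv0$, and draw $u$ uniformly and independently. The true run agrees with this one until $u$ is touched. Averaged over $u$, the true output lies in orthant $u$ with probability at most $2^{-k}(Q(2d+1)+1)$. This proves (12).

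**Step 3: the state-dependent instance.** Order the coordinates as $y,g_1,e_1,\dots,g_n,e_n,\xi$. Define
$$S_j=\sum_{i\le j}(g_i-\tfrac12),\qquad A_j=\max_{0\le i\le j}S_i,\qquad b_j=\min\{1,A_j-A_{j-1}\}.$$
For $\theta^2\le\delta/2$, put
$$G=\frac1{\sqrt n}\sum_jg_j,\qquad N=\theta\chi_u(y)\sum_jb_je_j,\qquad V=G+e^N\xi,\qquad I=[2\sqrt n,\infty).$$
The forecast is $m=V(\hat w)$ and $\tau^2=\frac1n\sum_jv_{g_j}+e^{2\hat N}$, where $\hat N=N(\hat w)$. The scale $e^N$ fluctuates only when the walk $S$ sets a record.

Fix a sequential pair. If $\hat e_j\ne0$, then $y,g_1,\dots,g_j$ are already known. Hence $\mathbb E[N\mid y,g]=\hat N$.

Let $i$ be the first index with $v_{e_i}>0$; if there is none, then $N=\hat N$. The $g_j$ with $j>i$ are fresh standard Gaussians, so $e^{S_j-S_i}$ is a martingale for $j\ge i$. The maximal inequality gives $\mathbb E\max_{j\ge i}(S_j-S_i)\le1$. Consequently
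$$\mathbb E(N-\hat N)^2\le\theta^2\,\mathbb E\sum_{j\ge i}b_j\le2\theta^2 .$$
We have $\Pr(V\le x)=\mathbb E\Phi((x-G)e^{-N})$. The integrand has second derivative in $N$ bounded by $\sup_\varrho|\varrho-\varrho^3|\Phi'(\varrho)\le1$. Expanding at $\hat N$, the linear term has mean zero, so
$$\big|\Pr(V\le x)-\mathbb E\Phi((x-G)e^{-\hat N})\big|\le\theta^2\le\delta/2 .$$
The last expectation equals $\Phi((x-m)/\tau)$. By Step 1, the instance is admissible for small $\kappa$.

**Step 4: the gain in the tail.** First take $\theta^2=\min\{\delta/2,n^{-2}\}$. Put $D=2\sqrt n-G$, so that $p_0=\mathbb E\bar\Phi(D)$. With $\chi\equiv1$ we have $p_1=\mathbb E\bar\Phi(De^{-N})$.

Condition on $T=G+\xi\ge2\sqrt n$. Gaussian regression represents the conditional law as
$$g_j=g_j'+\frac{T-T'}{2\sqrt n},$$
where the primed variables form an independent unconditioned copy. The common shift tends to $1$ in probability. Also,
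$$\sum_jb_j\ge S_n-\sum_j(g_j-\tfrac32)_+=\sum_j\min\{g_j-\tfrac12,1\},$$
and $\mathbb E\min\{g_1'+\frac12,1\}>0.3$. By the law of large numbers and Cauchy–Schwarz, the event
$$\mathcal G=\Big\{D\ge\sqrt n/2,\ \ \sum_jb_j^2\ge n/16\Big\}$$
has conditional probability at least $1/2$ for large $n$. Equivalently, $\mathbb E[\bar\Phi(D);\mathcal G]\ge p_0/2$.

We use two standard facts: $e^{x^2/2}\bar\Phi(x)$ is decreasing, and $\bar\Phi(x)\ge\frac14e^{-x^2}$ for $x\ge0$. On $\mathcal G$, for $0\le x\le1/2$, they give
$$\bar\Phi(De^{-x})\ge e^{nx/8}\,\bar\Phi(D),\qquad\Pr(N\ge x\mid g)\ge\tfrac14e^{-16x^2/(\theta^2n)}.$$
Taking $x=\theta^2n^2/256$ yields
$$p_1\ge\tfrac18\,p_0\,e^{\theta^2n^3/4096}.$$
Together with (12), this proves the cubic lower bound.

If $\delta L^2\to\infty$, take $\theta^2=\delta/2$ and fix $x>1$. Feasibility follows from four conditions:

- the first $\lceil n/x\rceil$ of the $g_j$ exceed $3/2$, which makes the corresponding $b_j$ equal to $1$;
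- the remaining $g_j$ have nonnegative sum;
- $N\ge x$;
- $\xi\ge2\sqrt n\,e^{-x}$.

Therefore
$$\log(1/p_1)\lesssim1+\frac nx+\frac{x^3}{\delta n}+ne^{-2x}.$$
Letting $n\to\infty$ and then $x\to\infty$ gives $p_1=e^{-o(L)}$. By (12), $\mathcal Q\ge e^{(1-o(1))L}$.

**Step 5: the time-only instance.** Let $\delta L\to\infty$. Take $\theta^2=\delta/2$ and $n'=\lceil\sqrt{2n}/\theta\rceil=o(L)$. Order the coordinates as $y,g_1,\dots,g_{n'},\xi$. Put $R_j=\prod_{i\le j}\min\{1,(g_i)_+\}$ and
$$F=\theta\chi_u(y)\sum_{j\le n'}R_{j-1}g_j,\qquad V=F+\xi,\qquad I=[\sqrt{2n},\infty).$$
The forecast is $m=V(\hat w)$ and $\tau^2=v_\xi$, so $\tau$ is a deterministic decreasing schedule.

At a sequential pair, $F$ has mean $F(\hat w)$. Each fresh $g_j$ multiplies $\mathbb ER_j^2$ by at most $1/2$. Orthogonality of martingale increments then gives
$$\operatorname{Var}F\le\theta^2\Big(1+\sum_{j\ge0}2^{-j}\Big)=3\theta^2.$$
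Since $|\Phi''|\le1/4$, expanding $\mathbb E\Phi(x-F)$ at the mean bounds the calibration error by $\theta^2=\delta/2$. Step 1 applies again.

If $\chi\equiv1$, all $g_j\ge1$ and $\xi\ge0$, the sample is feasible. Hence $p_1\ge\frac12\bar\Phi(1)^{n'}=e^{-o(L)}$, and (12) gives $\mathcal Q^\downarrow\ge e^{(1-o(1))L}$. ∎
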